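\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\up}{^{\uparrow}}
\newcommand{\upp}{^{\uparrow\uparrow}}
\allowdisplaybreaks

\title{Sharp Lower Bounds for Gradient Descent\\ with Occasional Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the lower bounds for gradient descent (GD) with predetermined real stepsizes to methods that may replace $K$ of their first $n$ steps by arbitrary deterministic moves, such as momentum steps. Let $p=\log_2(1+\sqrt2)$. In smooth convex optimization, we prove that the optimal non-anytime rate is $\Theta((K+1)^{p-2}n^{-p})$ for all $0\le K\le n$, and that no anytime method achieves $o(\min\{n^{-2p/(1+p)},K^{-2}\})$. For $K=\lfloor n^\theta\rfloor$ the anytime bound is also attained, so the optimal exponents are $p+(2-p)\theta$ and $\max\{2p/(1+p),2\theta\}$. Thus long steps and momentum reinforce each other when the horizon is known, whereas even $n^{0.559}$ momentum steps do not improve the anytime rate. Neither bound loses a logarithmic factor. The case $K=0$ recovers the sharp bounds of Jeong and Hong, and $K=n$ recovers the bound of Nemirovsky and Yudin.
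\end{abstract}

\tableofcontents

\section{Introduction}

\textbf{Gradient descent (GD)} minimizes a smooth convex function through the iteration
\begin{equation}\label{eq:gd}
x_{k+1}=x_k-h_k\nabla f(x_k).
\end{equation}
Its $O(n^{-1})$ rate can be improved by adding momentum, or by planning the stepsizes $h_k\in\R$ in advance. In this paper, we ask how much momentum is needed to get past the lower bounds for planned stepsizes.

To make this precise, we consider deterministic methods that work in \emph{runs}. At the start of a run, the method looks at all function values and gradients observed so far. It then picks the first iterate of the run and a list of real stepsizes, and follows \eqref{eq:gd} until the list ends. The first run starts at a given point $x_1$. We call the move from the last iterate of one run to the first iterate of the next a \emph{free step}. A free step can apply momentum, average or extrapolate, leave the span of the gradients, or simply change the schedule. For such a method $\mathcal A$, define
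\[
R_n(\mathcal A):=\sup_{f\in\mathcal F_L}\ \sup_{x^\star\in\arg\min f}\ \sup_{x_1\ne x^\star}
\frac{f(x_{n+1})-f(x^\star)}{\frac L2\|x_1-x^\star\|^2},
\]
where $\mathcal F_L$ consists of the convex $L$-smooth functions on $\ell^2$ that attain their minimum. Each of our hard functions depends on finitely many directions. So, without free steps, our lower bounds apply to the usual rate $R_n(H)$ of a schedule $H$, defined by a supremum over all $\R^d$. Throughout,
\[
\rho:=1+\sqrt2,\qquad p:=\log_2\rho\approx1.2716,\qquad r:=\frac1p\approx0.7864,\qquad \beta:=\frac{2p}{1+p}\approx1.1195 .
\]

The two extreme cases are understood. When every step is free, the optimal rate is $\Theta(n^{-2})$ \cite{NY83,Nes83}. When no step is free, the silver schedule achieves $O(n^{-p})$ at a prescribed horizon \cite{AP23}, and one infinite schedule achieves $O(n^{-\beta})$ at all horizons \cite{ZLDC25}. These are the non-anytime and anytime settings. Ye and Liu \cite{YL26a} proved lower bounds for real stepsizes in the two settings, with exponents $1.6342$ and $1.2408$. After several improvements, Jeong and Hong \cite{JH26} proved that both upper bounds are optimal up to constants.

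These lower bounds punish long steps by making them overshoot. A free step can discard the overshoot and keep the gradients it revealed, so the bounds do not directly apply between the two extremes.

\subsection{Contribution}

We cover the whole range between the extremes, in both settings.

\begin{theorem}\label{thm:fixed}
There is an absolute constant $c>0$ with the following property. Let $n\ge1$ and $0\le K\le n$. Every method $\mathcal A$ that makes at most $K$ free steps among its first $n$ steps satisfies
\[
R_n(\mathcal A)\ge c\,(K+1)^{p-2}n^{-p}.
\]
This remains true if $f(x_{n+1})$ is replaced by $\min_{k\le n+1}f(x_k)$. Conversely, some such method satisfies $R_n(\mathcal A)\le10\,(K+1)^{p-2}n^{-p}$.
\end{theorem}

\begin{theorem}\label{thm:anytime}
There is an absolute constant $c>0$ with the following property. Let $(K_n)$ be nondecreasing, and let $\mathcal A$ make at most $K_n$ free steps among its first $n$ steps, for every $n$. Then
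\[
\limsup_{n\to\infty}\ \max\{n^{\beta},K_n^2\}\,R_n(\mathcal A)\ge c .
\]
Conversely, if $K_n=\lfloor n^\theta\rfloor$ with $0\le\theta\le1$, some such method satisfies $R_n(\mathcal A)=O(n^{-\max\{\beta,2\theta\}})$.
\end{theorem}

We point out three consequences.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Nesterov's rate requires a constant fraction of the steps to be free. On the other hand, any $K\to\infty$ beats the silver rate. Both thresholds are exact because Theorem~\ref{thm:fixed} loses only constants.
\item The anytime exponent has a phase transition at $\theta=\beta/2\approx0.5598$. Below it, free steps gain at most a constant factor. Above it, the GD steps between the free steps gain at most a constant factor.
\item The anytime exponent is strictly smaller than the non-anytime exponent for every $\theta<1$. This extends the separation that \cite{YL26a} proved for plain GD.
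\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Lower bound & Free steps & Non-anytime & Anytime\\ \hline
\cite{NY83} & any number & $n^{-2}$ & $n^{-2}$\\
\cite{YL26a} & none & $n^{-1.6342}$ & $n^{-1.2408}$\\
\cite{JH26} & none & $n^{-p}$ & $n^{-\beta}$\\
This paper & at most $K$ & $(K+1)^{p-2}n^{-p}$ & $\min\{n^{-\beta},K^{-2}\}$\\ \hline
\end{tabular}
\caption{Lower bounds that allow negative stepsizes. Anytime bounds hold for infinitely many $n$.}
\end{table}

The case $K=0$ of both lower bounds is due to \cite{JH26}, and our analysis of a single run follows their strategy, as detailed below. We need it in a more flexible form and prove that form in full. The main new steps are a \emph{trap} that limits the progress of a run, a fixed-point argument that glues traps together wherever a free step lands, and a localization of the anytime argument to one run.

Section~\ref{sec:overview} outlines the technique. Sections~\ref{sec:fixed} and~\ref{sec:anytime} prove the two lower bounds from an amplification lemma. Appendices~\ref{app:links}--\ref{app:amplify} prove that lemma, and Appendix~\ref{app:upper} proves the upper bounds.

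\subsection{Related Work}

\paragraph{Silver and recursive stepsize schedules.}
The silver schedule for smooth convex functions is due to Altschuler and Parrilo \cite{AP23}. Grimmer, Shu, and Wang \cite{GSW24} developed a theory of composable schedules. Our upper bound uses a form of their $s$-composability inequality to treat a silver block as one step of the accelerated proximal scheme of \cite{Gul92,BT09}. Anytime acceleration was posed as a question in \cite{KS24} and achieved in \cite{ZLDC25}.

\paragraph{Lower bounds for GD.}
Ma and Chen \cite{MC26} introduced Moreau envelopes whose gradients change direction at selected long steps. Tsai et al.\ \cite{TFZH26} obtained an anytime bound by playing the total stepsize against the last step. Ye and Liu \cite{YL26a} handled negative steps through running maxima. Jung, Cho, and Yun \cite{JCY26} chained local components with activation thresholds. Ye and Liu \cite{YL26b} bent the trajectory inside each component and reached the exponents $p+o(1)$ and $\beta+o(1)$ for nonnegative steps. We use all of these ideas. Intermediate results of Bell and of He and Cheng are surveyed in \cite{JH26}.

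The closest work is \cite{JH26}. From it we take the use of maximal prefix sums for real steps, the choice of an extremal threshold, the averaging over thresholds, the scalar inequality in Appendix~\ref{app:scalar}, and the idea of combining five partitions of an interval in an orthogonal sum.

\paragraph{The role of momentum.}
Applying momentum once per block of steps was proposed for stochastic optimization in \cite{ZJDC20}. Terminal and periodic extrapolation of GD are studied in \cite{LG24,TPE26}. Ma and Zhang \cite{MZ26} prove a lower bound for the heavy-ball method, which applies one particular form of momentum at every step. We restrict how often momentum is used and leave its form arbitrary.

\section{Technique overview}\label{sec:overview}

By rescaling, we take $L=1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $h_{i:j}=h_i+\dots+h_j$, with empty sums equal to zero. A function on a subspace is extended to larger spaces by orthogonal projection.

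Our objectives are Moreau envelopes $f(x)=\min_y\{\varphi(y)+\frac12\|x-y\|^2\}$ of convex Lipschitz functions $\varphi$. Such an $f$ is convex and $1$-smooth, and has the same minimizers and minimum as $\varphi$. Moreover, $\nabla f(x)=g$ if and only if $g\in\partial\varphi(x-g)$, and then $f(x)=\varphi(x-g)+\frac12\|g\|^2$. We often use that raising a convex function preserves its subgradients at every point where its value is unchanged.

Gluing will require a slightly more general iteration. Given $h_i\in\R$ and $a_i\in[0,1]$, a \emph{trajectory} of $\varphi$ is a sequence with
\begin{equation}\label{eq:traj}
x_{i+1}=x_i-h_ig_i,\qquad y_i:=x_i-a_ig_i,\qquad g_i\in\partial\varphi(y_i).
\end{equation}
For $a_i\equiv1$, this is GD on $f$. A trajectory can always be continued by taking $y_i=\operatorname{prox}_{a_i\varphi}(x_i)$. \emph{Scaling by $\ell$} multiplies points and subgradients by $\ell$ and values by $\ell^2$, and preserves \eqref{eq:traj}. Lemmas~\ref{lem:attach}--\ref{lem:trap} hold for all $a_i\in[0,1]$.

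\paragraph{Links and ports.}
A \emph{link} on $I=\{s,\dots,t\}$, with \emph{gain} $\gamma>0$ and \emph{width} $\mu>0$, consists of a convex Lipschitz $\psi\ge0$ on a Euclidean space, a trajectory $x_s,\dots,x_{t+1}$, and orthonormal input and output directions $e,e'$. With $u(z)=1+\ip e{z-x_s}$ and $v(z)=\gamma+\ip{e'}{z-x_{t+1}}$, we require for all $i\in I$:
\begin{enumerate}[label=(L\arabic*)]
\item $\psi(x_s-\sigma e)=0$ for all $\sigma\ge1$, and $u(y_i)\ge0$;
\item $\psi$ is nonincreasing along $e'$, $v(x_s)\le0$, and $v(y_i)\le0$;
\item $u(y_i)\le\mu\psi(y_i)$ and $\psi(x_s)\le4/\mu$.
\end{enumerate}
A link turns an overshoot of length $1$ along $e$ into an overshoot of length $\gamma$ along $e'$. Condition (L3) is used only in the appendices.

A \emph{port at time $t$} consists of a convex Lipschitz $\varphi\ge0$ on a Euclidean space $E$, a trajectory $x_1,\dots,x_{t+1}$, and an affine function $u$ with unit gradient $e$. We require that $\varphi$ is nonincreasing along $e$, that $u(y_i)\le0$ for $i\le t$, and that the \emph{room} $u(x_{t+1})$ is positive.

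\begin{lemma}\label{lem:attach}
Take a port at time $t$ with room $\ell$. Let $\psi\ge0$ be convex and Lipschitz, with a trajectory on $\{t+1,\dots,t'\}$ satisfying \textup{(L1)}. Scale it by $\ell$, identify its input direction with $e$ and its first point with $x_{t+1}$, and make its other directions orthogonal to $E$. Call the result $\psi_\ell$.

Then there is a convex Lipschitz $\hat\varphi\ge\varphi$ on $E$ such that $\varphi^+=\hat\varphi+\psi_\ell$ equals $\varphi$ on $\{z\in E:u(z)\le0\}$. The old trajectory extends to a trajectory of $\varphi^+$ that follows the given one in the coordinates of $\psi_\ell$. If $\psi$ is a link with gain $\gamma$, the result is a port at time $t'$ with room $\ell\gamma$, whose affine function is nonpositive on $E$.
\end{lemma}

\paragraph{Amplification.}
A silver schedule of length $N$ has $O(N\Lambda^{-r})$ steps of size at least $\Lambda$. Exceeding this count by a large constant factor produces exponential growth.

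\begin{lemma}\label{lem:amplify}
There is an absolute constant $C_0$ with the following property. Let $h\in\R^N$ and $\Lambda>0$ satisfy $\Lambda^r\#\{i:h_i\ge\Lambda\}\ge C_0N$. Then there are $n\ge\#\{i:h_i\ge\Lambda\}$ and links on consecutive intervals partitioning some $\{1,\dots,t\}$, such that
\[
\text{the product of the gains is at least }e^{n/2},\qquad \sum_{i>t}(h_i)_+\le5n\Lambda .
\]
Their gains and Lipschitz constants are bounded in terms of $N$ and $\max_i|h_i|$ only.
\end{lemma}

We start this growth from a linear piece. Put $M_k=\max_{0\le j\le k}h_{1:j}$ and $\bar h_k=M_k-M_{k-1}$.

\begin{lemma}\label{lem:flat}
There is an absolute constant $C_1$ with the following property. Let $h\in\R^N$, $\Lambda\ge C_1N^p$, and $X:=\sum_{k}\min\{\bar h_k/\Lambda,1\}\ge1$. Then there are $j\le t\le N$ with $M_{j-1}\le X\Lambda$, and a port $(\varphi,u)$ at time $t$ with $x_1=0$ and room at least
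\[
c\,e^{X/40}\Bigl(\Lambda+\max_{t\le k\le N}h_{t+1:k}\Bigr).
\]
For some unit vector $g$, we have $\varphi(z)\ge(\ip gz+M_{j-1}+1)_+$ everywhere. On the ray $\{\sigma g:\sigma\ge-M_{j-1}-1\}$, equality holds and $u\le0$.
\end{lemma}

\paragraph{Trapping one run.}
On a linear function, a run can make arbitrary progress by taking long steps. We replace the linear function by one that still decreases at unit rate in some direction, but on which the run gains only $O(N^p)$.

\begin{lemma}\label{lem:trap}
There is an absolute constant $C_2$ with the following property. For $h\in\R^N$, there are vectors $w,g_1,\dots,g_N$ and numbers $\phi_1,\dots,\phi_N\ge0$ such that, with $x_1=0$, $x_{i+1}=x_i-h_ig_i$, $y_i=x_i-a_ig_i$, and $A_j(z)=\phi_j+\ip{g_j}{z-y_j}$,
\begin{equation}\label{eq:trap}
A_j(y_i)\le\phi_i,\qquad A_j(0)\le C_2N^p,\qquad \ip w{g_j}\ge1,\qquad \|w\|^2\le1\qquad(\forall i,j).
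\end{equation}
These data are bounded in terms of $N$ and $\max_i|h_i|$ only.
\end{lemma}

\paragraph{Gluing the traps.}
The classical hard function is a maximum of linear functions in orthogonal directions \cite{NY83}. We take a maximum of traps instead. However, a free step may land where an old trap is active. The new trap then receives only a fraction $\tau_i$ of step $i$. It must be designed for these fractions, which in turn depend on the trap. Kakutani's theorem resolves this circularity.

\begin{lemma}\label{lem:glue}
Let $F$ be a finite maximum of affine functions on $\ell^2$. Let $z_1\in\ell^2$, $h\in\R^N$, and $\vartheta\in\R$. Let $V$ be a subspace of dimension $N+1$, orthogonal to $z_1$ and to the slopes of $F$. Then there are a finite maximum $G$ of affine functions with slopes in $V$, and $w\in V$ with $\|w\|\le1$, such that
\[
G(-\sigma w)\le C_2N^p-\sigma\qquad(\forall\sigma\ge0).
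\]
Moreover, the GD iterates $z_1,\dots,z_N$ on the envelope $f^+$ of $F^+=\max\{F,\vartheta+G\}$ satisfy $F^+(z_i-\nabla f^+(z_i))\ge\vartheta$.
\end{lemma}

\paragraph{Completing the proof of the lower bound in Theorem~\ref{thm:fixed}.}
Put $b=\lceil (n+1)/(K+1)\rceil$, $J=2(K+1)$, and $\Delta=C_2b^p$. Cut each run after every $b$ iterates. On any objective, the first $n+1$ iterates then form at most $J$ pieces.

Start with $x_1=0$ and the constant function $F_0=-2J\Delta$. Suppose that $F_{k-1}$ has been built, and that $F_{k-1}(x-\nabla f_{k-1}(x))\ge-(k-1)\Delta$ at every iterate $x$ of the first $k-1$ pieces, where $f_{k-1}$ is its envelope. The answers at these iterates determine the first iterate and the stepsizes of piece $k$. Apply Lemma~\ref{lem:glue} to this piece, with $\vartheta=-k\Delta$ and a subspace $V_k$ that is also orthogonal to all earlier iterates and subspaces. This gives $G_k$, $w_k$, and $F_k$.

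The earlier points $x-\nabla f_{k-1}(x)$ are orthogonal to $V_k$. There the new term equals $-k\Delta+G_k(0)\le-(k-1)\Delta$. Hence all earlier values and gradients are unchanged, and the induction continues.

The final envelope $f$ is at least $-J\Delta$ at all $n+1$ iterates. At $x^\star=-2J\Delta\sum_kw_k$, each term $-k\Delta+G_k$ is at most $F_0$. So $x^\star$ is a minimizer, $f(x^\star)=-2J\Delta$, and $\|x^\star\|^2\le4J^3\Delta^2$. Since $b\le4n/(K+1)$,
\[
\frac{\min_{k\le n+1}f(x_k)-f(x^\star)}{\frac12\|x_1-x^\star\|^2}\ge\frac1{2J^2\Delta}\ge c\,(K+1)^{p-2}n^{-p}.
\]

\section{Proof of the Non-Anytime Lower Bound}\label{sec:fixed}

We now prove the lemmas of Section~\ref{sec:overview}, except Lemma~\ref{lem:amplify}.

\subsection{Attaching a link}

\begin{proof}[Proof of Lemma~\ref{lem:attach}]
Write points of $E$ as $(z^\perp,u)$, and set $\hat\varphi(z^\perp,u)=\varphi(z^\perp,\min\{u,0\})$. Since $\varphi$ is convex and nonincreasing in $u$, the function $\hat\varphi$ is convex and at least $\varphi$. It is also at least $\varphi_0(z^\perp):=\varphi(z^\perp,0)$, with equality when $u\ge0$.

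On $\{z\in E:u(z)\le0\}$, we have $\hat\varphi=\varphi$, and $\psi_\ell=0$ by (L1). Hence the old trajectory remains valid. After time $t$, let $z^\perp$ follow any trajectory of $\varphi_0$, and let the other coordinates follow that of $\psi_\ell$. Since $u(y_i)\ge0$, this is a trajectory of $\varphi^+$.

If $\psi$ is a link, then $e'\perp E$. So $\varphi^+$ is nonincreasing along $e'$, and the scaled function $v$ is constant on $E$. By (L2), $v$ is nonpositive on $E$ and at the new points $y_i$. Finally, $v(x_{t'+1})=\ell\gamma$.
\end{proof}

\subsection{Starting from a linear piece}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
We have $X\Lambda=\int_0^\Lambda\#\{k:\bar h_k\ge\lambda\}\,d\lambda$ and $\int_0^\Lambda\lambda^{-r}d\lambda<5\Lambda^{1-r}$. Hence some $\Lambda_1\in(0,\Lambda]$ satisfies
\begin{equation}\label{eq:count}
n_1:=\#\{k:\bar h_k\ge\Lambda_1\}\ge\tfrac15X(\Lambda/\Lambda_1)^r .
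\end{equation}
For large $C_1$, this gives $n_1\Lambda_1^r\ge2C_0N$ and, as $n_1\le N$, also $\Lambda_1\ge2$.

Let $j$ be the first index with $\bar h_j\ge\Lambda_1$. Then $M_{j-1}\le X\Lambda$. On $\R$, take $\varphi(z)=(z+M_{j-1}+1)_+$, $u(z)=-(z+M_{j-1}+1)$, and $g_1=\dots=g_j=1$. This is a port at time $j$ with room $\bar h_j-1\ge\Lambda_1/2$.

If $n_1=1$, then \eqref{eq:count} gives $X\le5$ and $\Lambda_1\ge5^{-p}\Lambda$. Also $h_{j+1:k}\le\sum_{i>j}\bar h_i\le X\Lambda$. So this port suffices.

Otherwise, at least $n_1/2$ later steps satisfy $h_k\ge\bar h_k\ge\Lambda_1$. Apply Lemma~\ref{lem:amplify} to $h_{j+1},\dots,h_N$ with threshold $\Lambda_1$, and attach the links in order. We obtain room at least $\frac12\Lambda_1e^{n/2}$, where $n\ge\frac1{10}X(\Lambda/\Lambda_1)^r$, and $h_{t+1:k}\le5n\Lambda_1$ for all $k$. The claim follows from
\[
e^{n/2}\ge c\,e^{n/4}(n^p+n)\ge c\,e^{X/40}(\Lambda/\Lambda_1+5n).\qedhere
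\]
\end{proof}

\subsection{Trapping one run}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Put $\Lambda=C_1N^p$, $X_i=\sum_{k<i}\min\{\bar h_k/\Lambda,1\}$, and $I_l=\{i\le N:l\le X_i<l+1\}$. Between the first and last index of $I_l$, the running maximum $M_{i-1}$ grows by less than $\Lambda$. For each nonempty $I_l$, we build a convex $\varphi_l\ge0$, a trajectory from $0$, and a unit vector $w_l$ such that
\[
\varphi_l(0)\le(l+2)\Lambda,\qquad \varphi_l\text{ is nondecreasing along }w_l,\qquad
\ip{w_l}{g_i}=\alpha_l\ge ce^{l/40}\quad(i\in I_l).
\]
For $l=0$, take $\varphi_0(z)=(z+\Lambda+1)_+$ and $w_0=\alpha_0=1$.

For $l\ge1$, apply Lemma~\ref{lem:flat} to the steps before the first index of $I_l$. For a suitable $\alpha_l=ce^{l/40}$, the resulting room is at least $2\alpha_l(1+h_{t+1:i-1})$ whenever $t<i\le\max I_l$. Take a new direction $w_l$ and attach
\[
\psi_\ell(z)=\alpha_l\bigl(u(z)+\ip{w_l}z\bigr)_+ ,
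\]
with subgradient $\alpha_l(e+w_l)$ at these indices. The bound on the room makes both $u(y_i)$ and the bracket nonnegative, so Lemma~\ref{lem:attach} applies.

Continue each trajectory to index $N$. Scale the $l$th construction by $e^{-l/80}$, and let $\varphi$ be the sum of the scaled functions on orthogonal spaces. Then $\varphi(0)\le C\Lambda$. The vector $w=\sum_le^{l/80}\alpha_l^{-1}w_l$ satisfies $\|w\|\le C$ and $\ip w{g_i}\ge1$ for every $i$. Scaling $\varphi$ by a constant lets us take $\|w\|\le1$. With $\phi_i=\varphi(y_i)$, we have $A_j\le\varphi$, which gives \eqref{eq:trap}. At most $N^2$ links are used, so boundedness follows from the last claim of Lemma~\ref{lem:amplify}.
\end{proof}

\subsection{Gluing the traps}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Encode a trap by $D=(\Gamma,\phi)$, where $\Gamma$ is the Gram matrix of $w,g_1,\dots,g_N$. For $\tau\in[0,1]^N$, consider \eqref{eq:trap} for the steps $\tau_ih_i$ and weights $a_i=\tau_i$. These inequalities are linear in $D$, with coefficients continuous in $\tau$. By Lemma~\ref{lem:trap}, one compact convex set $\mathcal K\subset\{\Gamma\succeq0,\ \phi\ge0\}$ contains a solution for every $\tau$. Let $\mathcal D(\tau)$ be the set of solutions in $\mathcal K$.

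In the other direction, given $D$, define $\xi_1=z_1$ and
\[
\eta_i=\operatorname{prox}_{\max\{F,\vartheta+\phi_i\}}(\xi_i),\qquad \xi_{i+1}=\xi_i-h_i(\xi_i-\eta_i).
\]
These points lie in $V^\perp$ and depend continuously on $D$. Let $\mathcal T(D)$ be the set of $\tau\in[0,1]^N$ such that, for every $i$,
\[
\xi_i-\eta_i\in(1-\tau_i)\,\partial F(\eta_i),\qquad
\tau_i=0\ \text{ if }F(\eta_i)>\vartheta+\phi_i,\qquad
\tau_i=1\ \text{ if }F(\eta_i)<\vartheta+\phi_i .
\]
This set is nonempty by the subdifferential rule for a maximum. It is convex because $\partial F(\eta_i)$ is convex. The map $\mathcal T$ has closed graph because $\partial F$ is bounded and has closed graph.

Thus $(\tau,D)\mapsto\mathcal T(D)\times\mathcal D(\tau)$ has nonempty convex values and closed graph on a compact convex set. By Kakutani's theorem \cite{Kak41}, it has a fixed point $(\tau,D)$.

Realize $\Gamma$ by vectors in $V$, and put $G=\max_jA_j$. Then \eqref{eq:trap} gives the bound on $G(-\sigma w)$, as well as $G(y_i)=\phi_i$ and $g_i\in\partial G(y_i)$. Since $\tau\in\mathcal T(D)$,
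\[
(\xi_i+x_i)-(\eta_i+y_i)=(\xi_i-\eta_i)+\tau_ig_i\in\partial F^+(\eta_i+y_i).
\]
So this vector is $\nabla f^+(\xi_i+x_i)$. By induction, $z_i=\xi_i+x_i$ are the GD iterates. Finally, $F^+(\eta_i+y_i)\ge\vartheta+\phi_i\ge\vartheta$.
\end{proof}

\section{Anytime Lower Bound}\label{sec:anytime}

A fast anytime method must travel far on a linear function, and no single step may advance much, whether it is free or not. If free steps are rare, some short stretch of GD steps must therefore travel unusually far. We apply Lemma~\ref{lem:flat} to that stretch.

Fix a unit vector $g$, and run $\mathcal A$ from $x_1=0$ on $\ip g\cdot$. Put
\[
M_k=\max_{0\le j\le k}\bigl(-\ip g{x_{j+1}}\bigr),\qquad \bar h_k=M_k-M_{k-1}.
\]
The envelope of $|\ip g\cdot+M+1|$ equals $\ip g\cdot$ plus a constant wherever $\ip gx\ge-M$. After subtracting that constant, it gives the same answers there. In particular, the budget $K_n$ applies to the run on $\ip g\cdot$. Taking $M=2M_n$ and $M=M_{n-1}$ gives the following versions of the total-step and last-step bounds of \cite{TFZH26,YL26a}:
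\begin{equation}\label{eq:huber}
R_n(\mathcal A)\ge\frac1{1+2M_n},\qquad
R_n(\mathcal A)\ge\Bigl(\frac{(\bar h_n-1)_+}{1+M_{n-1}}\Bigr)^2 .
\end{equation}
For the second bound, first steepen the negative side of the absolute value, so that the envelope is quadratic from its minimizer to $x_{n+1}$.

\paragraph{Completing the proof of the lower bound in Theorem~\ref{thm:anytime}.}
Put $D_n=\max\{n^\beta,K_n^2\}$. Suppose that $R_n(\mathcal A)\le\varepsilon^2/D_n$ for all large $n$, where $\varepsilon\le1/6$ is a small absolute constant.

\emph{Step 1. Choose a window.}
For large $n$, \eqref{eq:huber} gives $M_n\ge D_n/(3\varepsilon^2)$ and $\bar h_n\le1+\varepsilon(1+M_{n-1})/\sqrt{D_n}$. Hence $M_n\le2M_{n-1}$ and $\varepsilon M_{n-1}/\sqrt{D_n}\ge1$, so
\[
\bar h_n\le3\varepsilon M_{n-1}/\sqrt{D_n}.
\]
Let $n_l$ be the first time with $M_{n_l}\ge4^l$. For large $l$, we have $M_{n_l}\le2\cdot4^l$ and $D_{n_l}\le6\varepsilon^24^l$. Therefore $D_{n_{l+1}}\le16D_{n_l}$ for infinitely many $l$. Fix a large such $l$, and write
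\[
n=n_{l+1},\qquad D=D_n,\qquad M=4^l,\qquad \Lambda=\frac{48\varepsilon M}{\sqrt D}\ge\frac{2\sqrt D}{\varepsilon}.
\]
In the window $n_l<k\le n$, each $\bar h_k$ is at most $\Lambda$, and $\sum_k\bar h_k/\Lambda\ge2M/\Lambda=\sqrt D/(24\varepsilon)$.

\emph{Step 2. Localize to one run.}
Delete the free steps from the window. Cut the remaining stretches into pieces of at most $N=\lfloor(\Lambda/C_1)^r\rfloor$ steps. Since $n\le D^{1/\beta}=D^{(1+r)/2}$, we have $n/N\le C\varepsilon^r\sqrt D$. For small $\varepsilon$, there are thus at most $K_n+1+n/N\le3\sqrt D$ pieces.

The deleted steps contribute at most $\sqrt D$ to $\sum_k\bar h_k/\Lambda$, so some piece contributes at least $1/(100\varepsilon)$. Drop its steps up to and including the first one with $\bar h_k>0$. What remains starts at an iterate $x_s$ with $-\ip g{x_s}=M_{s-1}$. Its own running-maximum increments are therefore the numbers $\bar h_k$, and it has $X\ge1/(200\varepsilon)\ge1$.

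\emph{Step 3. Amplify.}
Apply Lemma~\ref{lem:flat} to this piece with $a_i\equiv1$. We obtain a port $(\varphi,u)$, at a global time $t\in(n_l,n]$, with room $\ell\ge c\Lambda e^{X/40}$. Embed it in $\ell^2$ with its origin at $-M_{s-1}g$, its vector $g$ equal to ours, and its other directions orthogonal to $x_1,\dots,x_s$. Let $f$ be the envelope of $\varphi+\ell u_+$.

For $k\le s$, the point $x_k-g$ projects onto the ray in Lemma~\ref{lem:flat}. So, after a constant is subtracted, $f$ gives the same answers as $\ip g\cdot$ at $x_1,\dots,x_s$. The method therefore reaches $x_s$ having chosen the same stepsizes for the current run, and it follows the port's trajectory.

The endpoint of the ray is a minimizer, with $f=0$ and norm at most $5M$. Also, $f$ dominates the envelope of $\ell u_+$, so $f(x_{t+1})\ge\ell^2/2$. Since $D_t\ge D/16$,
\[
D_tR_t(\mathcal A)\ge\frac D{16}\cdot\frac{\ell^2}{25M^2}\ge c\,\varepsilon^2e^{1/(4000\varepsilon)} .
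\]
For small $\varepsilon$ this exceeds $\varepsilon^2$, a contradiction.

\section{Concluding Remarks}

We have determined how the optimal rates of GD change when some steps are unrestricted. With a known horizon, $K$ free steps improve the silver rate by a factor of order $(K+1)^{2-p}$. Without a known horizon, and with $n^\theta$ free steps, it is optimal to rely on either long steps alone or momentum alone.

We have not optimized the constants, and the proof does not identify the leading constant even for $K=0$. It also uses that the method is deterministic. Randomized methods, and methods that apply a restricted form of momentum at every step, fall outside its scope.

\section*{AI Disclosure}
This paper was written by an AI system. No step of the proofs relies on a computer calculation, and the proofs have not been formally verified.

\appendix

\section{Hard-Function Construction}\label{app:links}

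For $I=\{s,\dots,t\}$, we call $h_s,\dots,h_{t-1}$ its \emph{interior steps}, and $h_{s:j-1}$ for $j\in I$ its \emph{prefix sums}. Write
\[
t(I)=t,\qquad S(I)=h_{s:t-1},\qquad m_i(I)=\max_{i\le j\le t}h_{i:j-1},\qquad m(I)=m_s(I)\ge0 .
\]
We would like a link on $I$ with gain $h_t/m(I)$. The first construction works on every interval, with a small loss. The second avoids that loss on intervals close to the silver proportions.

\subsection{A bending link}

Bending is due to \cite{YL26b}. We use a polygonal version, and add a third coordinate to obtain (L3).

\begin{lemma}\label{lem:bend}
Let $k$ be an integer above an absolute constant, let $h_{t(I)}>1$, and put $R=(1+4/k)m(I)+3^k|I|$. There is a $3$-Lipschitz link on $I$ with gain $(h_{t(I)}-1)/R$ and width $1.02R$.
\end{lemma}

\begin{proof}
\emph{Step 1. Two polygons.}
Put $\delta=\pi/(2k)$, $d_j=(\sin j\delta,\cos j\delta)$, and $n_j=(-\cos j\delta,\sin j\delta)$. For $0\le j\le k$ and $z=(z^1,z^2)\in\R^2$, define
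\[
\xi_j=\Bigl(\frac{\cos\delta}{\cos2\delta}\Bigr)^jd_j,\quad \nu_j=\frac{n_j}{(2\cos\delta)^j},\quad
\Phi(z)=\max\{0,\max_j\ip{\xi_j}z\},\quad \Psi(z)=\max_j\ip{\nu_j}z .
\]
Then $\xi_j\perp\nu_j$, $\xi_0=(0,1)$, and $\xi_k=(c_k,0)$, where $1\le\|\xi_j\|\le c_k\le1+4/k$. The identities
\[
\cos\delta\,d_{j+1}-\cos2\delta\,d_j=-\sin\delta\,n_{j-1},\qquad n_{j+1}-2\cos\delta\,n_j=-n_{j-1}
\]
show that $\xi_{j+1}-\xi_j$ and $\nu_{j+1}-\nu_j$ are both positive multiples of $-n_{j-1}$.

For $z=(\sin\vartheta,\cos\vartheta)$ with $|\vartheta|\le\pi/2$, we have $-\ip{n_{j-1}}z=\sin(\vartheta-(j-1)\delta)$. For $0\le j<k$, the argument decreases within $(-\pi,\pi)$. Consequently, if $z\neq0$ and $z^2\ge0$, then $\ip{\xi_j}z$ and $\ip{\nu_j}z$ are maximized by the same single index or the same two consecutive indices. If $z^1>kz^2\ge0$, the only maximizer is $j=k$.

\emph{Step 2. A planar trajectory.}
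We construct a trajectory of $\Phi$ backward from $y_t=0$ and $g_t=\xi_0$. For $i<t$, let $g_i$ maximize $\ip{x_{i+1}}g+\frac12(h_i-a_i)\|g\|^2$ over $\operatorname{conv}\{0,\xi_0,\dots,\xi_k\}$. Put $y_i=x_{i+1}+(h_i-a_i)g_i$. The first-order condition says exactly that $g_i\in\partial\Phi(y_i)$.

Where $z^2<0$, all subgradients of $\Phi$ are horizontal. So $y_i^2<0$ would force $x_{i+1}^2<0$. By induction, $x_i^2\ge y_i^2\ge0$ for all $i\in I$.

We claim that $\Psi(y_i)\le\Psi(x_{i+1})$ for $i<t$. It suffices to find $\nu\in\partial\Psi(y_i)$ orthogonal to $g_i$. If $y_i^2>0$, then $g_i$ is a convex combination of the maximizing $\xi_j$, and a convex combination of the corresponding $\nu_j$ works. If $y_i^2=0>y_i^1$, then $g_i$ is vertical and $\nu_0$ works. In the remaining case, $\Psi(y_i)=0\le\Psi(x_{i+1})$ directly.

Since $\Psi(x_i)\le\Psi(y_i)+2$, we get $\Psi\le2|I|$ at all $x_i,y_i$ with $i\in I$. At these points, $-z^1\le\Psi(z)$ and $z^2\le2^k\Psi(z)$. At the first index $i$ with $g_i\ne\xi_k$, we have $y_i^1\le ky_i^2$ and $x_s^1=x_i^1+c_kh_{s:i-1}$. With $B=k2^{k+2}|I|$ and $P=(x_s^1)_+$, it follows that
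\[
y_i^1\ge-B\quad(i\in I),\qquad \Phi(0,x_s^2)\le B,\qquad P\le c_km(I)+B .
\]
For large $k$, this gives $R-P\ge10^5B$.

\emph{Step 3. A third coordinate.}
Put $e_1=P/R$, $e_3=(1-e_1^2)^{1/2}$, and $\alpha=0.99e_3$. On $\R^3$, define
\[
\psi(z)=\bigl(\Phi(z^1,z^2)+\alpha z^3\bigr)_+,\qquad e=(e_1,0,e_3),\qquad e'=(0,-1,0).
\]
Start the third coordinate at $x_s^3=Re_3-B/\alpha$, and use the subgradients $(g_i,\alpha)$. They are valid because $m(I)+1\le R$ implies
\[
e_3y_i^3\ge0.01e_3^2R-2B\ge0.01(R-P)-2B\ge900B>0 .
\]
For $\sigma\ge R$, the bracket defining $\psi(x_s-\sigma e)$ is at most $\Phi(0,x_s^2)-B\le0$. Next,
\[
R+\ip e{y_i-x_s}=e_1y_i^1+e_3y_i^3+B/0.99,\qquad \psi(y_i)\ge(y_i^1)_++0.99e_3y_i^3 .
\]
So the first quantity lies in $[0,1.02\,\psi(y_i)]$. Also $\psi(x_s)\le c_kP+0.99R\le3R$. Finally, $\psi$ is nonincreasing along $e'$, we have $x_s^2,y_i^2\ge0$, and $x_{t+1}^2\le-(h_t-1)$. Scaling by $1/R$ gives (L1)--(L3).
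\end{proof}

\subsection{A link from five partitions}

Let $I=\{s,\dots,t\}$ consist of consecutive intervals $I_1,\dots,I_4$, called quarters, with last indices $t_1,\dots,t_4$. A set $U\subset\{1,2,3\}$ describes the partition of $I$ that is cut after $t_b$ for $b\in U$. We use the five partitions below, with the weights shown:
\begin{equation}\label{eq:weights}
\begin{array}{c|ccccc}
U&\emptyset&\{2\}&\{1,2\}&\{2,3\}&\{1,2,3\}\\ \hline
w_U&1-q&q-\frac{11}{15}+\zeta&\frac{11}{30}-\zeta&\frac{11}{30}-\zeta&\zeta
\end{array}
\end{equation}
For every $\zeta$, the weights sum to $1$, cut $2$ has total weight $q$, and cuts $1$ and $3$ each have total weight $11/30$.

\begin{lemma}\label{lem:five}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let a link with gain $\gamma'$ and width $\mu'$ be given on an interval $I'$ starting at $t+1$. Suppose that, for some $\sigma>0$ and $D$:
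\begin{enumerate}[label=\textup{(\alph*)}]
\item $|q-5/6|\le\varepsilon_0$, and each of $m(I_1),\dots,m(I_4)$, $S(I_1),S(I_2),S(I_3)$, $\rho h_{t_1},h_{t_2},\rho h_{t_3}$ is within $\varepsilon_0\sigma$ of $\sigma$;
\item $h_t\ge\sigma$ and $\mu'\le2.5h_t$;
\item all prefix sums of $I_1,I_2,I_3$ are at least $-D$, and $|I|\le D\le\varepsilon_0\sigma\min\{1,\mu'/h_t\}$.
\end{enumerate}
Then there are positive weights of the form \eqref{eq:weights}, and a link on $I\cup I'$ with width $6\sigma$ and gain $\gamma$, such that
\[
\log\gamma\ge\log\gamma'+\sum_Uw_U\sum_{J\text{ part of }U}\log\frac{h_{t(J)}-1}{m(J)+1}.
\]
Its gain is at most $Ch_t\gamma'$. Its Lipschitz constant is at most $C$ plus $Ch_t$ times that of the given link.
\end{lemma}

\begin{proof}
The symbol $\approx$ hides errors that tend to zero with $\varepsilon_0$, where lengths are measured in units of $\sigma$.

\emph{Step 1. Scalar trajectories.}
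For each $b$, construct a trajectory $(X_i^b,Y_i^b,\theta_i^b)$ of the function $y\mapsto y_+$ backward from $Y_{t_b}^b=0$, $\theta_{t_b}^b=1$. Explicitly,
\[
Y_i^b=(X_{i+1}^b+h_i-a_i)_+,\qquad X_i^b=Y_i^b+a_i\theta_i^b .
\]
Here $\theta_i^b=1$ if the bracket is nonnegative, and $\theta_i^b=X_{i+1}^b/(a_i-h_i)\in[0,1)$ otherwise. The numbers $m_i^b:=m_i(I_1\cup\dots\cup I_b)$ satisfy $m_i^b=(m_{i+1}^b+h_i)_+$. So, by induction,
\begin{equation}\label{eq:scalar}
m_i^b-(t_b-i)\le Y_i^b\le X_i^b\le m_i^b+1 .
\end{equation}
Together with (a) and (c), this gives
\begin{equation}\label{eq:gaps}
Y^2-Y^1\approx\sqrt2\sigma\ \text{ on }I_1,\qquad Y^4-Y^2\approx(1+\rho)\sigma\ \text{ on }I_1\cup I_2,\qquad Y^4-Y^3\approx\sqrt2\sigma\ \text{ on }I_3 .
\end{equation}
Also $Y_i^b\le(1+3\varepsilon_0)\sigma$ for $i\in I_b$ and $b\le3$. At the start of a part that ends at $t_b$ and has one, two, or four quarters, $X^b\approx\sigma$, $\rho\sigma$, or $\rho^2\sigma$, respectively.

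\emph{Step 2. Five coordinates.}
Work in $\R^5$ with the inner product $\ip xy=\sum_Uw_Ux_Uy_U$. Put $e=(1,\dots,1)$ and $x_s=\rho^2\sigma e$. On a part of $U$ that ends at $t_b$, let coordinate $U$ of $(x_i,y_i,g_i)$ be a constant multiple of $(X_i^b,Y_i^b,\theta_i^b)$. The multiple is determined by the value of $x_i$ at the start of the part.

Let $G_b$ be the vector of these multiples on $I_b$. Write $G_b=E_b+F_b$, where $F_b$ keeps the coordinates whose part ends at $t_b$. In particular, $E_4=0$. By \eqref{eq:gaps}, for $i\in I_b$,
\begin{equation}\label{eq:gy}
g_i=E_b+\theta_i^bF_b,\qquad
y_i=Y_i^bG_b+\begin{cases}(Y_i^2-Y_i^1)E_1+(Y_i^4-Y_i^2)E_2,&b=1,\\ (Y_i^4-Y_i^b)E_b,&b\ge2 .\end{cases}
\end{equation}
Thus $g_i$ lies on the segment $[E_b,G_b]$. The following table gives the limits as $\varepsilon_0\to0$, with $\zeta=1/5$.
\[
\begin{array}{c|ccccc|cc}
&\emptyset&\{2\}&\{1,2\}&\{2,3\}&\{1,2,3\}&30\ip e\cdot&30\ip{G_4}\cdot\\ \hline
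30w&5&9&5&5&6&&\\ \hline
G_1&1&\rho&\rho^2&\rho&\rho^2&16+36\rho&4-6\rho\\
E_1&1&\rho&0&\rho&0&5+14\rho&5-4\rho\\
G_2&1&\rho&-\rho&\rho&-\rho&5+3\rho&5-3\rho\\
E_2&1&0&0&0&0&5&5\\
G_3&1&-1&1&-\rho&\rho&1+\rho&19-11\rho\\
E_3&1&-1&1&0&0&1&19\\
G_4&1&-1&1&1&-1&0&30
\end{array}
\]
The quantity $\ip e{G_4}$ is affine in $\zeta$, with slope $\approx-4$. We choose $\zeta\approx1/5$ so that it vanishes exactly. Then the table and \eqref{eq:gy} give, for all $i\in I$,
\begin{equation}\label{eq:signs}
0\le\ip e{g_i}\le3.5,\qquad \ip e{y_i}\ge0,\qquad -0.36\|G_4\|\le\ip{G_4}{g_i}\le\|G_4\|^2 .
\end{equation}

\emph{Step 3. Convexity.}
Put $\varphi(z)=\max\{0,\max_{j\in I}\ip{g_j}z\}$. Clearly $\ip{g_i}{y_i}\ge0$. To obtain $g_i\in\partial\varphi(y_i)$, we check that $\ip{y_i}{g_i-g_j}\ge0$.

Coordinate $U$ contributes a nonnegative term unless its multiple at $j$ has the same sign as its multiple at $i$ and a larger absolute value. By the table, this can happen only if $i\in I_4$, or if $i\in I_3$ and $j\in I_1$. In the first case $y_i=Y_i^4G_4$, and \eqref{eq:signs} applies. In the second case $\ip{y_i}{g_i}=\ip{y_i}{G_3}$, and $y_i$ is a nonnegative combination of $G_3$ and $E_3$. The claim then follows from the limits
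\[
30\ip{G_3}{G_3-G_1}\approx13+\rho,\qquad 30\ip{E_3}{G_3-G_1}\approx9-\rho,
\]
and from $\ip{G_3}{E_1}<0$ and $\ip{E_3}{E_1}<0$.

Every multiple has absolute value at least $0.99$. Hence $\ip e{y_i}\le1.02\,\varphi(y_i)$.

\emph{Step 4. The output direction.}
Put $\hat e=-G_4/\|G_4\|$ and $\ell=(h_t-a_t)\|G_4\|$. Then $\hat e\perp e$, $x_{t+1}=\ell\hat e$, and $\ell/h_t\approx1$.

We have $\ip{\hat e}{y_i}\le0$ for $i\notin I_1$. On $I_4$ this is immediate. On $I_2$ and $I_3$ it follows from Step~1 and the table, since $(5-3\rho)+5(1+\rho)>0$ and $(19-11\rho)+19\sqrt2>0$.

For $i\in I_1$,
\[
y_i-x_s=-(h_{s:i-1}+a_i)E_1+(Y_i^1-X_s^1)F_1 .
\]
Both coefficients are at most $2D$, by (c) and \eqref{eq:scalar}. The numbers $\ip{\hat e}{E_1}$ and $\ip{\hat e}{F_1}$ are positive, with sum at most $0.36$. So $\ip{\hat e}{y_i}\le D$. Also, coordinate $\emptyset$ alone gives $\varphi(y_i)\ge\sigma/2$ on $I_1$.

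\emph{Step 5. Joining the next link.}
Scale the given link by $\ell$. Identify its input direction with $\hat e$ and its first point with $x_{t+1}$, and make its other directions new. Call its function $\psi'$, and put $\psi=\max\{\varphi,\psi'\}$. Write $v_i=\ip{\hat e}{y_i}$.

For $i\in I'$, (L1) gives $v_i\ge0$, and (L3), (b), and \eqref{eq:signs} give $\psi'(y_i)\ge\ell v_i/\mu'\ge0.36v_i\ge\varphi(y_i)$.

For $i\in I$ with $v_i\le0$, (L1) gives $\psi'(y_i)=0$. Otherwise $i\in I_1$ and $0<v_i\le D\le\ell$. Then convexity, (L3), and (c) give $\psi'(y_i)\le4\ell v_i/\mu'\le5\varepsilon_0\sigma\le\varphi(y_i)$. So the concatenation is a trajectory of $\psi$.

Now scale by $1/(\rho^2\sigma)$, and keep the output direction of the given link. Conditions (L1) and (L3), with width $6\sigma$, follow from \eqref{eq:signs}, Step~3, and $\ip e{y_i}=0$ on $I'$. Here we use $1.02\rho^2<6$ and $3.5/\rho^2<4/6$. Condition (L2) is inherited, since the output direction is orthogonal to $\R^5$.

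The gain is $\gamma=\gamma'\ell/(\rho^2\sigma)$. By concavity, $\log\|G_4\|\ge\sum_Uw_U\log|(G_4)_U|$. By \eqref{eq:scalar},
\[
\frac{(h_t-a_t)|(G_4)_U|}{\rho^2\sigma}\ge\prod_{J\text{ part of }U}\frac{h_{t(J)}-1}{m(J)+1}.
\]
This proves the lower bound on $\gamma$. The two upper bounds hold because $\sigma\ge1$ and the $G_b$ are bounded.
\end{proof}

\section{The Scalar Inequality}\label{app:scalar}

Put $\kappa=1+1/\sqrt2$ and $c_*=p\kappa$. Elementary calculus gives
\begin{equation}\label{eq:min}
c_*x^r-\log x\ge p(1+\log\kappa)>1.9\qquad(x>0).
\end{equation}
For $A,B>0$ and $A\le T\le A+B+1$, define
\[
F(A,B,T)=\log\frac T{AB}+c_*(A^r+B^r-T^r).
\]
A quantitative form of the next lemma appears in \cite{JH26}. We include a proof of the form we need.

\begin{lemma}\label{lem:scalar}
We have $F\ge0$, and $F$ is bounded away from zero outside any neighborhood of $(\rho,\rho,\rho^2)$.
\end{lemma}

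\begin{proof}
First let $F_0(A,B)=F(A,B,A+B+1)$, which is symmetric. For $A\le B$,
\[
F_0\ge-\log A+c_*\bigl((2-2^r)A^r-1\bigr).
\]
This tends to infinity as $A\to0$ or $A\to\infty$. If $A$ stays in a compact subset of $(0,\infty)$ and $B\to\infty$, then $F_0-(c_*A^r-\log A)\to0$. So $F_0>1$ outside a compact subset of $(0,\infty)^2$.

At a critical point of $F_0$, the function $\chi(x)=\kappa x^{r-1}-1/x$ takes the same value at $A$, $B$, and $A+B+1$. Since $\chi$ first increases and then decreases, $A=B$. With $z=A/(2A+1)\in(0,1/2)$, the remaining equation is
\[
\kappa\Bigl(\frac z{1-2z}\Bigr)^r\,\frac{1-z^{1-r}}{1-z}=1 .
\]
The logarithmic derivative of the left side, multiplied by $z$, is
\[
\frac r{1-2z}+\frac z{1-z}-\frac{1-r}{z^{r-1}-1}\ge\frac r{1-2z}-\frac1{\log(1/z)}>0 .
\]
The last inequality uses $r>1/\log4$ for $z\le1/4$, and $2r>1/\log2$ for $z\ge1/4$. So there is at most one critical point. Using $\rho^r=2$ and $\rho^2=2\rho+1$, one checks that $(\rho,\rho)$ is critical and that $F_0(\rho,\rho)=0$. This proves the claim for $F_0$.

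Finally, $F$ is concave in $\log T$, and $F(A,B,A)>1$ by \eqref{eq:min}. If $T=A^{1-\sigma}(A+B+1)^\sigma$, then $F\ge(1-\sigma)+\sigma F_0(A,B)$. So $F\ge0$, and $F\to0$ forces $\sigma\to1$ and $(A,B)\to(\rho,\rho)$.
\end{proof}

\section{Proof of the Amplification Lemma}\label{app:amplify}

We prove Lemma~\ref{lem:amplify} by building a family of chains of links and showing that their average logarithmic gain is large. We fix a small $\varepsilon>0$, then a large $\lambda_0$, then a large $C_0$. Constants written $C$ do not depend on $\lambda_0$ or $C_0$.

\paragraph{Step 1. The tree of long steps.}
Replace $\Lambda$ by a maximizer of $\lambda^r\#\{i:h_i\ge\lambda\}$ over $0<\lambda\le\Lambda$. It suffices to prove the lemma for this threshold. Put $n=\#\{i:h_i\ge\Lambda\}$ and $W=n\Lambda^r\ge C_0N$. Since $n\le N$, we may assume $\Lambda\ge\lambda_0$. By maximality,
\begin{equation}\label{eq:tail}
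\#\{i:h_i\ge\lambda\}\le W\lambda^{-r}\qquad(0<\lambda\le\Lambda).
\end{equation}
Let $t$ be the last index with $h_t\ge\Lambda$. Integrating \eqref{eq:tail} gives $\sum_{i>t}(h_i)_+\le5n\Lambda$.

Cut $\{1,\dots,t\}$ after each step of size at least $\Lambda$. This gives $n$ \emph{top intervals}. If an interval $I$ has an interior step of size at least $\lambda_0$, call it a \emph{node}. Cut it after a largest interior step, of size $h(I)$, into children $I_L$ and $I_R$, and repeat. The other intervals are \emph{leaves}, with $h(I)=0$. Give each top interval a \emph{virtual} parent with $h=\Lambda$. Write $I\up$ for the parent of $I$, and put $\pi(I)=h(I)^r$. For every node,
\begin{equation}\label{eq:mrec}
m(I)=\max\{m(I_L),\ S(I_L)+h(I)+m(I_R)\}.
\end{equation}

A node is \emph{good} if $(m(I_L),m(I_R),m(I))/h(I)$ is within $\varepsilon$ of $(\rho,\rho,\rho^2)$ in each coordinate. Otherwise it is \emph{bad}. Leaves and virtual parents are neither good nor bad. For a good node, \eqref{eq:mrec} gives $S(I_L)=(\rho+O(\varepsilon))h(I)$. If $I$ and $I\up$ are both good, then
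\begin{equation}\label{eq:ratio}
h(I\up)=(\rho+O(\varepsilon))h(I),\qquad \pi(I\up)=(2+O(\varepsilon))\pi(I).
\end{equation}
Put $B=\sum_{I\text{ bad}}\pi(I)$.

For a family $\mathcal P$ of intervals, and for a node $I$ with $h=h(I)$, define
\[
V_\lambda(\mathcal P)=\sum_{J\in\mathcal P}\log\frac{h_{t(J)}}{m(J)+\lambda^{0.9}},\qquad
\Gamma(I)=\log\frac{h\,(m(I)+h^{0.9})}{(m(I_L)+h^{0.9})(m(I_R)+h^{0.9})} .
\]
If $\lambda\le h$, replacing $I$ by its children changes $V_\lambda$ by at least $\Gamma(I)$, because $m(I)\ge m(I_L)$. Apply Lemma~\ref{lem:scalar} to the three brackets in $\Gamma(I)$, each divided by $h$. For some $s_0=s_0(\varepsilon)>0$ and large $\lambda_0$, this gives
\[
\pi(I)\Gamma(I)\ge s_0\pi(I)\mathbf 1_{I\text{ bad}}+c_*\bigl(m(I)^r-m(I_L)^r-m(I_R)^r\bigr)-2c_*h^{0.9r}.
\]
Sum this over all nodes. The middle terms telescope, and the leaves satisfy $\sum m(I)^r\le\lambda_0^rN$. By \eqref{eq:tail} and a dyadic decomposition, the last terms total at most $CW\lambda_0^{-0.1r}$ in absolute value. For a top interval $I$, \eqref{eq:min} gives $\Lambda^rV_\Lambda(\{I\})+c_*m(I)^r\ge1.9\Lambda^r-c_*\Lambda^{0.9r}$. Hence, for large $\lambda_0$,
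\begin{equation}\label{eq:ideal}
\Lambda^rV_\Lambda(\text{top intervals})+\sum_{\text{nodes }I}\pi(I)\Gamma(I)\ge W+s_0B-c_*\lambda_0^rN .
\end{equation}

\paragraph{Step 2. Charging irregular intervals.}
Call an interior step of a top interval \emph{irregular} if it is not the cut of a good node. Let $\omega(I)$ be the sum of $(h_i)_+$ over the irregular interior steps of $I$. For nodes and leaves, we claim that
\begin{equation}\label{eq:omega}
m(I)\le13\omega(I)\ \text{ if $I$ is not good},\qquad
\min_{i\in I}h_{s:i-1}\ge-13\omega(I)\ \text{ if }S(I)\ge0,
\end{equation}
where $s=\min I$. Put $Q(I)=\max_im_i(I)$ and $Z(I)=\max_i\min\{-h_{s:i-1},m_i(I)\}$. Then $Z\le Q\le m+Z$. If $S(I)\ge0$, then $Z(I)=\max_i(-h_{s:i-1})$. So it suffices to prove by induction that
\[
Z\le13\omega,\qquad Q\le6h+13\omega,\qquad\text{and}\qquad Q\le13\omega\ \text{ unless $I$ is good}.
\]
For a leaf, $Q\le\omega$. For a bad node, $Q(I)\le Q(I_L)+h(I)+Q(I_R)\le13\omega(I)$. For a good node, $S(I_L)\ge0$ implies $Z(I)\le\max\{Z(I_L),Z(I_R)\}$, and $m(I)\le6h(I)$. This proves \eqref{eq:omega}.

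Let $\sum'$ denote a sum over good nodes with a good parent. Those that contain a fixed interior step $h_i$ are nested and satisfy $h(I)\ge h_i$. By \eqref{eq:ratio}, their values $h(I)$ grow geometrically. Since $r<0.9$,
\begin{equation}\label{eq:charge}
\sideset{}{'}\sum_I\pi(I)\Bigl(\frac{\omega(I)}{h(I)}\Bigr)^{0.9}
\le C\sum_{i\text{ irregular}}(h_i)_+^r\le C(B+\lambda_0^rN).
\end{equation}

\paragraph{Step 3. A family of partitions.}
We arrange for each node to be cut with total weight exactly $\pi(I)$, counting the cuts made inside Lemma~\ref{lem:five}. Let $\mathcal G$ be the set of good nodes whose parent, grandparent, children, and grandchildren are all good. For $I\in\mathcal G$, define $w(I)$ and $q(I)$ by
\[
w(I)=\tfrac{30}{77}\bigl(\pi(I\up)-\pi(I)\bigr),\qquad
w(I)q(I)=\tfrac{47}{77}\pi(I)-\tfrac{11}{77}\bigl(\pi(I\upp)-\pi(I\up)\bigr).
\]
By \eqref{eq:ratio}, $q(I)=5/6+O(\varepsilon)$. Put $w=q=0$ outside $\mathcal G$, and define
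\begin{equation}\label{eq:b}
b(I)=\pi(I)-w(I)q(I)-\tfrac{11}{30}w(I\up).
\end{equation}
Then $\pi/3\le b\le\pi$. Moreover, $b=0$ on leaves and $b=\Lambda^r$ on virtual parents. For a node or leaf, put $d(I)=b(I\up)-b(I)-w(I)$. Expanding,
\[
d(I)=\pi(I\up)-\pi(I)-w(I)\bigl(1-q(I)\bigr)-w(I\up)\bigl(q(I\up)-\tfrac{11}{30}\bigr)-\tfrac{11}{30}w(I\upp).
\]
We claim that $d\ge0$. This is clear if none of $I,I\up,I\upp$ is in $\mathcal G$. If all three are, then $b=\frac{30}{77}\pi$ at $I$ and $I\up$, so $d(I)=0$ exactly. Otherwise, up to errors $O(\varepsilon)\pi(I)$, the difference $\pi(I\up)-\pi(I)$ equals $\pi(I)$. The last three terms, when present, are $\frac5{77}$, $\frac{28}{77}$, and $\frac{44}{77}$ of $\pi(I)$. At least one is absent, so $d(I)>0$.

Next we show that
\begin{equation}\label{eq:unmarked}
\sum_Id(I)\le C(W+B+\lambda_0^rN).
\end{equation}
Call a vertex \emph{special} if it is virtual, bad, or good with a parent or child that is not good. The first two kinds have total $\pi$ equal to $W+B$. Good nodes whose parent is not good have total $\pi$ at most $2(W+B)$. Each remaining special node has $13\omega(I)\ge2h(I)$ by \eqref{eq:omega}, so \eqref{eq:charge} bounds their total $\pi$.

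If $d(I)>0$, some vertex within distance $3$ of $I\up$ is not good. So $I\up$ is special, or a path of at most two edges through good nodes joins it to a special node. By \eqref{eq:ratio}, $d(I)\le\pi(I\up)$ is at most $5$ times the value of $\pi$ at that special vertex. Each special vertex is used a bounded number of times, which proves \eqref{eq:unmarked}.

Since $b$ decreases down the tree, the family
\[
\mathcal P_\tau=\{I:b(I)\le\tau<b(I\up)\},\qquad 0<\tau<\Lambda^r,
\]
partitions $\{1,\dots,t\}$. Call $I\in\mathcal P_\tau$ \emph{marked} if $\tau<b(I)+w(I)$. Thus $I$ is marked for a range of $\tau$ of length $w(I)$, and unmarked for a range of length $d(I)$.

Put $\lambda=\lambda(\tau)=\max\{\lambda_0,(\tau/5)^p\}$. All cuts of $\mathcal P_\tau$, and the cuts between the four grandchildren of each marked interval, have size at least $\lambda$. A marked interval satisfies $\lambda\le h(I)\le C\lambda$. Define
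\[
V(\tau)=V_\Lambda(\text{top intervals})+\sum_{\text{nodes }I:\ b(I)>\tau}\Gamma(I)
+\sum_{I\text{ marked}}\Bigl(q(I)\Gamma(I)+\tfrac{11}{30}\bigl(\Gamma(I_L)+\Gamma(I_R)\bigr)\Bigr).
\]
By \eqref{eq:b}, $\int_0^{\Lambda^r}V(\tau)\,d\tau$ is exactly the left side of \eqref{eq:ideal}. Suppose that each marked interval is subdivided at random with weights \eqref{eq:weights}, using $q=q(I)$ and its grandchildren as quarters. Then the expectation of $V_\lambda$ is at least $V(\tau)$, for any choices of $\zeta$ that make the weights nonnegative.

\paragraph{Step 4. Links for one partition.}
Fix $\tau$. We use Lemma~\ref{lem:bend} with $k=\lfloor0.1\log_3\lambda\rfloor$. On an interval $J$ with $h_{t(J)}\ge\lambda$, its logarithmic gain is at least
\begin{equation}\label{eq:bendloss}
V_\lambda(\{J\})-C/\log\lambda-|J|\lambda^{-0.8}.
\end{equation}
Call a marked interval $I$ \emph{eligible} if the next interval $I'$ of $\mathcal P_\tau$ exists and is marked, and
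\[
|I|,|I'|\le\lambda^{0.8},\qquad \omega(I)\le\lambda/\log\lambda,\qquad h_{t(I)}\le\lambda\sqrt{\log\lambda}.
\]
Process $\mathcal P_\tau$ from right to left.
\begin{itemize}[leftmargin=*]
\item On an unmarked interval, use one bending link.
\item On a marked interval that is not eligible, choose the one of its five partitions with the largest $V_\lambda$. Use a bending link on each part.
\item On an eligible interval, apply Lemma~\ref{lem:five} to the link that begins at $I'$, with $\sigma=h(I)$, $q=q(I)$, and $D=13\lambda/\log\lambda$.
\end{itemize}
We check the hypotheses of Lemma~\ref{lem:five}. Condition (a) holds for small $\varepsilon$, by \eqref{eq:mrec}, \eqref{eq:ratio}, and the goodness of $I$, $I_L$, and $I_R$. The link that begins at $I'$ either has width $6h(I')$, or is a bending link on one, two, or four quarters of $I'$. In all cases $0.9h(I')\le\mu'\le6h(I')$. The cut between $I$ and $I'$ has size at least $h(I\up)$ and at least $h(I'^{\,\uparrow})\ge2.4h(I')$. This gives (b). Condition (c) follows from \eqref{eq:omega} and eligibility when $\lambda_0$ is large.

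By Lemma~\ref{lem:five}, \eqref{eq:bendloss}, and Step~3, the total logarithmic gain is at least $V(\tau)-CE(\tau)$, where
\begin{align*}
E(\tau)=\frac N{\lambda^{0.8}}+\frac{|\mathcal P_\tau|}\lambda+\frac1{\log\lambda}\Bigl(&1+\#\{i:h_i>\lambda\sqrt{\log\lambda}\}+\#\{I\text{ unmarked}\}\\
&+\#\{I\text{ marked}:\omega(I)>\lambda/\log\lambda\}\Bigr).
\end{align*}
The first term also accounts for the intervals longer than $\lambda^{0.8}$ and their predecessors.

\paragraph{Step 5. Averaging.}
The range $\tau\le5\lambda_0^r$ contributes at most $C\lambda_0^rN$ to $\int E\,d\tau$. On the remaining range, $d\tau=5r\lambda^{r-1}d\lambda$, and we bound the terms in turn.
\begin{itemize}[leftmargin=*]
\item The first term contributes at most $CN$, since $r<0.8$.
\item The second contributes at most $CW/\lambda_0$, since $|\mathcal P_\tau|\le W\lambda^{-r}$.
\item By \eqref{eq:tail}, $1+\#\{i:h_i>\lambda\sqrt{\log\lambda}\}\le2n+W\lambda^{-r}(\log\lambda)^{-r/2}$. These terms contribute at most $CW(\log\lambda_0)^{-r/2}$.
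\item By \eqref{eq:unmarked}, the unmarked intervals contribute at most $C(W+B+\lambda_0^rN)/\log\lambda_0$.
\item An interval in the last count satisfies $1/\log\lambda\le C(\log\lambda_0)^{-0.1}(\omega(I)/h(I))^{0.9}$. It is marked on a range of length $w(I)\le\pi(I)$. By \eqref{eq:charge}, these intervals contribute at most $C(\log\lambda_0)^{-0.1}(B+\lambda_0^rN)$.
\end{itemize}
Combining these bounds with \eqref{eq:ideal} gives
\[
\int_0^{\Lambda^r}\bigl(V(\tau)-CE(\tau)\bigr)\,d\tau\ge W+s_0B-\frac{C(W+B)}{(\log\lambda_0)^{0.1}}-C\lambda_0^rN\ge\frac W2,
\]
once $\lambda_0$ and then $C_0$ are large enough. Since $W=n\Lambda^r$, some $\tau$ gives total logarithmic gain at least $n/2$.

Each link comes from Lemma~\ref{lem:bend} followed by at most $N$ applications of Lemma~\ref{lem:five}. So its gain and Lipschitz constant are at most $(C+C\max_i|h_i|)^{N+1}$. This proves Lemma~\ref{lem:amplify}.\qed

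\section{Matching Upper Bounds}\label{app:upper}

Let $f\in\mathcal F_1$. To each point $x$, associate the triple $(y,g,\phi)$ with $g=\nabla f(x)$, $y=x-g$, and $\phi=f(x)-\frac12\|g\|^2$. The standard cocoercivity inequality says that any two triples satisfy
\begin{equation}\label{eq:coco}
\bar\phi\ge\phi+\ip g{\bar y-y}.
\end{equation}
In particular, $\phi\ge f(x^\star)$. Let $H^0$ be the empty schedule, and let $H^{k+1}=(H^k,\,1+\rho^{k-1},\,H^k)$. These are the silver schedules \cite{AP23}. The next lemma is a form of their $s$-composability \cite{GSW24}.

\begin{lemma}\label{lem:prox}
Run $H^k$ from $z$, let $(y,g,\phi)$ be the triple of the last iterate, and put $T=\rho^k$. For every triple $(\bar y,\bar g,\bar\phi)$,
\[
\|z-\bar y\|^2\ge\|y-\bar y\|^2+T^2\|g\|^2+2T(\phi-\bar\phi).
\]
\end{lemma}

\begin{proof}
For $k=0$, expand $z=y+g$ and use \eqref{eq:coco}. Assume the claim for $k$, and put $m=T/\rho$. Let $(y_1,g_1,\phi_1)$ and $(y,g,\phi)$ end the two halves of $H^{k+1}$, and put $d=\phi_1-\phi$. The second half starts at $y_1-mg_1$. Add the claims for the two halves, and use $\ip{g_1}{y_1-\bar y}\ge\phi_1-\bar\phi$. Since $2T+m=\rho T$, we get
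\[
\|z-\bar y\|^2\ge\|y-\bar y\|^2+T^2\|g\|^2+2\rho T(\phi-\bar\phi)+2(T+m)d+(T^2-m^2)\|g_1\|^2 .
\]
Next apply the claim for the second half with $\bar y=y_1$ and with $\bar y=y$. Adding these and using $\ip{g_1}{y-y_1}\le-d$ gives $m^2\|g_1\|^2\ge T^2\|g\|^2-(T-m)d$. Substitute this into the display. The identities $T^2-m^2=2\rho m^2$, $\rho(T-m)=T+m$, and $1+2\rho=\rho^2$ complete the induction.
\end{proof}

Put $\theta_j=2/(j+1)$ and $y_0=v_0=x_1$. Run $j$ starts at $z_j=(1-\theta_j)y_{j-1}+\theta_jv_{j-1}$ and follows $H^k$. Let $(y_j,g_j,\phi_j)$ be the triple of its last iterate, and put $v_j=v_{j-1}+(y_j-z_j)/\theta_j$.

Write $\mathcal E_j=\phi_j-f(x^\star)\ge0$. Average Lemma~\ref{lem:prox} over $\bar y=y_{j-1}$ and $\bar y=x^\star$, with weights $1-\theta_j$ and $\theta_j$. For $j=1$, the first weight is zero. This gives
\[
\frac{2T\mathcal E_j+T^2\|g_j\|^2}{\theta_j^2}+\|v_j-x^\star\|^2\le\frac{2T(1-\theta_j)\mathcal E_{j-1}}{\theta_j^2}+\|v_{j-1}-x^\star\|^2 .
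\]
These inequalities telescope, because $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$. The objective gap at the last iterate of run $j$ is $\mathcal E_j+\frac12\|g_j\|^2$. As $T\ge1$, its normalized gap is at most
\begin{equation}\label{eq:upper}
\frac4{(j+1)^2\rho^k}.
\end{equation}

\paragraph{Completing the proof of Theorem~\ref{thm:fixed}.}
Use $K+1$ runs, with the largest $k$ such that $2^k(K+1)\le n+1$. Pad the last run with zero steps. Since $\rho^k=2^{kp}\ge\rho^{-1}(n/(K+1))^p$, \eqref{eq:upper} gives $R_n\le4\rho\,(K+1)^{p-2}n^{-p}$, and $4\rho<10$.

\paragraph{Completing the proof of Theorem~\ref{thm:anytime}.}
If $2\theta\le\beta$, use the infinite schedule of \cite{ZLDC25}, which has no free steps and satisfies $R_n=O(n^{-\beta})$ for all $n$. Otherwise, use the method above with $k=0$. Start a new run whenever $K_n$ increases, and take zero steps in between. Then \eqref{eq:upper} gives $R_n\le4/(K_n+2)^2=O(n^{-2\theta})$ for all $n$.

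\end{document}
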